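# Globally Optimal Overlapping Covariance Intersection: Achievable Accuracy and the Limits of Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping covariance intersection (OCI) fuses estimates whose joint error covariance is known only through $M$ matrix bounds. The available semidefinite program (SDP) is optimal only within one family of bounding ellipsoids. This paper studies how closely an SDP can approach the global optimum. The available SDP is shown to be globally optimal if the state is scalar or $M\le2$. For an $n$-dimensional state and any $M$, we give an SDP that is within a factor $1+n/k^2$ of the global optimum for the trace and the largest eigenvalue. Its size is linear in $M$ and, for fixed $n$, proportional to $k^{n-1}$. We then prove two limits for SDPs whose constraints do not depend on the criterion. No such SDP, of any size, is exact for the joint covariance bound of three planar errors. For one fixed larger instance, accuracy $\varepsilon$ requires size at least a constant times $\varepsilon^{-1/112}$. Thus, in the worst case, polynomial growth in $1/\varepsilon$ is sufficient and necessary, although the exponents do not match.

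## I. Introduction

Agents in a large network cannot track all correlations between the estimates that they exchange. Covariance intersection (CI) [2] addresses this by reporting an error bound that holds for every correlation compatible with the available information.

Pedroso, Batista and Heemels [1] extended CI to several bounds on possibly overlapping components of the joint covariance. They call this setting OCI. Their Theorem 1 reduces it to a program with one semi-infinite constraint. Their Corollary 2 restricts that constraint to the ellipsoids of Kahan [3] and obtains an SDP. They do not bound the resulting loss, and they ask whether a less conservative family can remain tractable.

> This paper replaces optimality within a family by a guarantee relative to the global optimum. It also shows that, in general, no SDP can remove the remaining error or make it decay exponentially with the size of the program.

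### A. Motivating Example

A vehicle holds a planar position estimate whose error has covariance $I_2+P$. Three sources bound the variance of the unknown component by one, along directions $60^\circ$ apart:
$$W_bPW_b^\top\le1,\qquad W_b=[\cos(b\pi/3)\ \ \sin(b\pi/3)],\quad b=1,2,3 .$$
The admissible covariance ellipses lie in a regular hexagon of squared circumradius $4/3$. Hence $\frac73I_2$, of trace $14/3$, is a valid error bound.

The method of [1] returns a matrix $B\succeq I_2+Y^{-1}$, where $Y$ is a convex combination of the matrices $W_b^\top W_b$. Since $\operatorname{tr}Y=1$, it has $\operatorname{tr}B\ge6$. The loss arises because one weight vector must serve all directions of the state.

### B. State-of-the-art

The following results are closest to ours.

1. *Two estimates.* Optimality is known for CI [4], for split CI [5], and for CI of partial estimates [6].
2. *More estimates.* CI can be suboptimal [4], [7], and the family of all bounds on a joint covariance has resisted a simple description [7]. Robust optimization is applied to the general problem in [8].
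3. *Enclosing ellipsoids.* Convex combinations of $M$ concentric ellipsoids lose a factor $O(\log M)$ in quadratic maximization [9]. Convergent sum-of-squares hierarchies exist for enclosing a given set [10].
4. *Limits of SDPs.* Scheiderer [11] found the first convex semialgebraic sets with no semidefinite description, and Fawzi [12] treated separable quantum states. Lee, Raghavendra and Steurer [14] proved size lower bounds for polytopes of growing dimension.

To our knowledge, no earlier result excludes an exact SDP for a fusion problem, or bounds the size of approximate SDPs from below for a fixed fusion problem.

The proof of Theorem 2 follows the strategy of [11], [12], which examines a factorization [13] near a point where it is smooth. The proof of Theorem 3 also uses the smoothing effect of random projections [15], in a role similar to that of random restrictions in [14]. The new ingredients are the four-line obstruction for covariance bounds and its quantitative use.

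### C. Contributions

(a) We show that the SDP of [1] is globally optimal if $n=1$ or $M\le2$ (Corollary 1). For general $n$ and $M$, an elementary construction gives an SDP of any prescribed accuracy, with size linear in $M$ and exponential in $n$ (Theorem 1).

(b) We prove that three bounds can already rule out every exact SDP with criterion-independent constraints (Theorem 2).

(c) We prove that, on one fixed instance, every such SDP of accuracy $\varepsilon$ has size at least a fixed power of $1/\varepsilon$ (Theorem 3).

### D. Notation

The cone of $n\times n$ positive semidefinite matrices is $S_+^n$, and $\Delta^M$ is the probability simplex in $\mathbb R^M$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|$ the spectral norm, and $A^+$ the pseudoinverse of $A$.

## II. Problem Formulation

As in [1], a state $x\in\mathbb R^n$ is observed through $z=Hx+e\in\mathbb R^o$, where $e$ has zero mean and covariance $R+CPC^\top$. The matrices $H$, $C\in\mathbb R^{o\times m}$ and $R\succeq0$ are known. (In [1], $R\succ0$.) The matrix $P$ is known only to belong to
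$$\mathcal P=\{P\succ0:\ W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\},\qquad X_b\succ0 .$$
A pair $(K,B)$ is *consistent* if
$$KH=I,\qquad B\succeq K(R+CPC^\top)K^\top\quad\forall P\in\mathcal P. \tag{1}$$
In that case $B$ is an *achievable* bound. The OCI problem is to minimize a monotone criterion $J(B)$ over consistent pairs.

A set has a *semidefinite description of size $D$* if it is an affine image of $\{u:\mathcal A(u)\succeq0\}$, where $\mathcal A$ is an affine map into symmetric $D\times D$ matrices. Several linear matrix inequalities are counted as one block-diagonal inequality. The coefficients and the number of variables are unrestricted.

**Definition 1.** A *formulation* of an OCI instance is a set $\mathcal S$ of achievable bounds that has a semidefinite description. It is *$\varepsilon$-accurate* if, for every achievable $B$, some $B'\in\mathcal S$ satisfies
$$B'\preceq B+\varepsilon\operatorname{tr}(B)I .$$
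It is *exact* if it is $\varepsilon$-accurate for every $\varepsilon>0$.

The feasible set of the SDP of [1] gives a formulation. So does any other family of bounding ellipsoids that has a semidefinite description.

## III. Globally Optimal Overlapping Covariance Intersection

Section III-A analyzes consistency one direction at a time. Section III-B turns this analysis into an SDP, and Section III-C establishes the limits on all formulations.

### A. Analysis of Partial Knowledge

Let $Y_b=W_b^\top X_b^{-1}W_b$ and $Y_\omega=\sum_b\omega_bY_b$. Define
$$\mathcal K=\{\xi:\ \xi^\top Y_b\xi\le1\ \ \forall b\},\qquad \phi(w)=w^\top Rw+\sup_{\xi\in\mathcal K}(w^\top C\xi)^2 .$$
The function $\phi$ is convex, homogeneous of degree two, and possibly infinite. For a matrix $K$ with any number of rows and a symmetric $B$ of matching order, let
$$\mathcal L(B,K,\omega)=\begin{bmatrix}B&KR&KC\\ RK^\top&R&0\\ C^\top K^\top&0&Y_\omega\end{bmatrix}.$$

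**Lemma 1.** The following hold.

(i) The matrix inequality in (1) is equivalent to
$$v^\top Bv\ge\phi(K^\top v)\quad\forall v. \tag{2}$$

(ii) If $\mathcal L(B,K,\omega)\succeq0$ for some $\omega\in\Delta^M$, then (2) holds.

(iii) The converse of (ii) holds if $K$ has one row or $M\le2$.

*Proof.* See Appendix A. ∎

Apply the lemma to the single bound $P^{-1}\succeq Y_\omega$. It shows that the Kahan-family problem of [1] has exactly the constraints $KH=I$, $\omega\in\Delta^M$ and $\mathcal L(B,K,\omega)\succeq0$. This gives the next result, which extends the two-estimate results [4]–[6] to overlapping bounds.

**Corollary 1.** If $n=1$ or $M\le2$, every consistent pair is feasible for the Kahan-family problem. Its solutions are then globally optimal for every criterion.

In particular, both numerical solutions in [1] are globally optimal, since they have $n=1$. The corollary fails for every $n\ge2$ and $M\ge3$. To see this, repeat a bound in Section I-A and append state components whose errors do not involve $P$.

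### B. Efficient Near-Optimal Solution

By Lemma 1(iii), Kahan weights lose nothing in a single direction. We therefore assign a separate weight vector to each direction of a grid.

For an integer $k\ge1$, let $\mathcal G_k$ be the set of vectors in $\{-1,-1+2/k,\dots,1\}^n$ with at least one entry equal to $1$. It has at most $n(k+1)^{n-1}$ elements. Consider the constraints
$$KH=I,\quad Z\succeq0,\quad \omega^v\in\Delta^M,\quad \mathcal L(v^\top Zv,\,v^\top K,\,\omega^v)\succeq0\qquad\forall v\in\mathcal G_k, \tag{3}$$
and set
$$B=Z+k^{-2}\operatorname{tr}(Z)I. \tag{4}$$

**Theorem 1.** For every OCI instance and every $k\ge1$:

(i) Every feasible point of (3) gives a consistent pair $(K,B)$ through (4).

(ii) For every consistent pair $(K^\circ,B^\circ)$, the constraints (3) are feasible with $K=K^\circ$ and $Z=B^\circ$.

Hence (3)–(4) is a $k^{-2}$-accurate formulation of size at most
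$$n+n(k+1)^{n-1}(1+o+m+M).$$
Let $J$ be the trace or the largest eigenvalue, and let $J^\star$ be the global optimal value. If $Z$ minimizes $J(Z)$ subject to (3), then
$$J(Z)\le J^\star\le J(B)\le(1+n/k^2)\,J(Z).$$

*Proof.* See Appendix B. ∎

The program returns a consistent pair together with a certified lower bound on the optimum. In Section I-A, the choice $k=10$ gives trace at most $4.76$, compared with at least $6$ for the Kahan family.

**Remark 1.** For the determinant, let $R\succ0$ and maximize $\log\det Z$ subject to (3), with $KH=I$ replaced by $KH=Z$. Put $\mu=k^{-2}\operatorname{tr}Z$. The proof of Theorem 1 shows that $(Z^{-1}K,\ Z^{-1}+\mu Z^{-2})$ is consistent. Every consistent pair $(K^\circ,B^\circ)$ gives the feasible point $K=(B^\circ)^{-1}K^\circ$, $Z=(B^\circ)^{-1}$. By the arithmetic–geometric mean inequality, the returned value of $\det^{1/n}$ is within the computable factor $1+\mu\operatorname{tr}(Z^{-1})/n$ of the optimum.

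### C. Limits of Semidefinite Programming

Theorem 1 leaves an error, and accuracy $\varepsilon$ costs a power of $1/\varepsilon$. We now show that neither feature can be removed in general.

Call an instance *stacked* if $H=C=I_n$ and the matrices $W_b$ select $M$ disjoint blocks that partition the coordinates. Then $K=I$, and the task is to bound the joint covariance of several errors from bounds on each of them. This is the problem studied in [7]. Joint bounds are also what the vehicles in [1] maintain.

**Theorem 2.** A stacked instance with at least three blocks of dimension at least two has no exact formulation. This holds for all $X_b\succ0$ and $R\succeq0$.

*Proof.* See Appendix C. ∎

The smallest case has $n=6$ and $M=3$. By Corollary 1, the number of bounds cannot be lowered. The result also applies to the classical fusion of full-state estimates.

**Corollary 2.** Let $M\ge3$ estimates of a common state of dimension $n\ge6$ be given. That is, $H=[I_n\ \cdots\ I_n]^\top$, $C=I$, and $W_b$ selects the $b$-th error. For all $X_b\succ0$ and $R\succeq0$, the set of consistent pairs has no semidefinite description.

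*Proof.* Partition the state coordinates into three groups of size at least two, with coordinate projections $\Pi_1,\Pi_2,\Pi_3$. Fix $K=[\Pi_1\ \Pi_2\ \Pi_3\ 0\ \cdots\ 0]$. By (2), the bounds consistent with this gain are the achievable bounds of a stacked instance with three blocks. Fixing variables preserves semidefinite descriptions, so Theorem 2 applies. ∎

Theorem 2 leaves room for very small approximate formulations. For comparison, second-order cones have polyhedral approximations of size proportional to $\log(1/\varepsilon)$ [16]. The next result excludes such behavior for OCI.

**Theorem 3.** Consider the stacked instance with $M=3080$ blocks of dimension three, $X_b=I_3$ and $R=I$. There is a constant $c>0$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-accurate formulation has size at least $c\,\varepsilon^{-1/112}$.

*Proof.* See Appendix D. ∎

The constants have not been optimized.

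**Remark 2.** Both theorems can be read in terms of optimal values. Suppose that a formulation $\mathcal S$ of a stacked instance is within a factor $1+\varepsilon$ of the optimum for every criterion $\operatorname{tr}(GB)$ with $G\succ0$. By separation, $(1+\varepsilon)B$ lies in the closure of $\mathcal S+S_+^n$ for every achievable $B$. Hence $\mathcal S$ is $2\varepsilon$-accurate.

The constraints must be fixed before the criterion is chosen, as they are in [1]. Some restriction of this kind is necessary, since an optimizer for one given criterion can always be written into the constraints.

## IV. Conclusion

Three conclusions follow. First, the Kahan-family SDP solves the OCI problem globally for scalar states and for two bounds. Second, direction-dependent weights reach any prescribed accuracy at a size that is linear in the number of bounds and, for a fixed state dimension, polynomial in the inverse accuracy. Third, exact formulations can fail to exist with three bounds, and polynomial growth in the inverse accuracy is unavoidable in the worst case.

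The exponents $(n-1)/2$ in Theorem 1 and $1/112$ in Theorem 3 are far apart. We also leave open whether polynomial growth is necessary with three bounds, and whether exact formulations always exist for $2\le n\le5$.

## Appendix: Proofs

Three propositions are shared by the proofs of Theorems 2 and 3. For a stacked instance with $X_b=I$ and $R=0$, write $v=(v_1,\dots,v_M)$ in blocks. By Lemma 1, the set of achievable bounds is
$$\mathcal B=\{B:\ f_v(B)\ge0\ \ \forall v\},\qquad f_v(B)=v^\top Bv-\Big(\sum_b|v_b|\Big)^2 .$$
Define
$$\nu(v)=M|v|^2-\Big(\sum_b|v_b|\Big)^2=\sum_{b<b'}(|v_b|-|v_{b'}|)^2 .$$
For $s\in\mathbb R^3$, define
$$T(s)=(s_1+s_2)(s_1+s_3),\qquad \Theta(s)=\max_{i,j}|s_i^2-s_j^2| .$$
Finally, let
$$\sigma^0=(1,1,1),\quad\sigma^1=(-1,1,1),\quad\sigma^2=(1,-1,1),\quad\sigma^3=(1,1,-1).$$
Then $\sigma^0=\sigma^1+\sigma^2+\sigma^3$, $T(\sigma^0)=4$, and $T(\sigma^j)=0$ for $j=1,2,3$. On sign vectors, $T\ge0$ is the triangle inequality of the cut polytope.

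We use two standard facts [18]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an analytic semialgebraic manifold is analytic on a dense open subset.

The first proposition is the factorization theorem of [13], in the semialgebraic form used in [12].

**Proposition A.1.** Let a nonempty set $\mathcal S\subseteq\mathcal B$ have a semidefinite description of size $D$. There are matrices $U_B\in S_+^{D+1}$ and a semialgebraic map $V:\mathbb R^n\to S_+^{D+1}$ such that
$$f_v(B)=\operatorname{tr}(U_BV(v))\qquad\forall B\in\mathcal S,\ v\in\mathbb R^n .$$

*Proof.* Write $\mathcal S=\{\pi(u):\mathcal A(u)\succeq0\}$, and restrict $u$ to the affine hull of the feasible set. On this hull, the kernel of $\mathcal A$ at a relative interior point is contained in the kernel of every $\mathcal A(u)$. After removing that kernel, the inequality is strictly feasible.

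Since $f_v\circ\pi$ is affine and nonnegative on the feasible set, strong duality gives $V\succeq0$ with
$$f_v(\pi(u))=\operatorname{tr}\big(\operatorname{diag}(\mathcal A(u),1)V\big)\quad\text{for all }u.$$
This condition is semialgebraic in $(v,V)$, so $V$ can be selected semialgebraically. Take $U_B=\operatorname{diag}(\mathcal A(u),1)$ for a feasible $u$ with $\pi(u)=B$, and pad with zeros if necessary. ∎

The second proposition constructs achievable bounds outside the Kahan family.

**Proposition A.2.** Let $s:\mathbb R^n\to\mathbb R^3$ be linear, let $q$ be a positive semidefinite quadratic form, and let $\gamma>0$. Suppose that
$$\Theta(s(v))\le2\gamma|v|\sqrt{\nu(v)+q(v)}\qquad\forall v. \tag{5}$$
For $\lambda>0$, define the symmetric matrix $B_\lambda$ by
$$v^\top B_\lambda v=M|v|^2+q(v)+\lambda T(s(v))+\gamma^2\lambda^2|v|^2 .$$
Then $B_\lambda\in\mathcal B$.

*Proof.* We first show that $T\ge-\Theta$. Suppose $T(s)<0$. By symmetry, assume $s_1\ge0$ and $s_1+s_2<0<s_1+s_3$. With $\mu=\max\{|s_2|,|s_3|\}$,
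$$-T(s)\le(\mu-s_1)(\mu+s_1)\le\Theta(s).$$
Consequently, by (5),
$$f_v(B_\lambda)=\nu+q+\lambda T+\gamma^2\lambda^2|v|^2\ge\big(\sqrt{\nu+q}-\gamma\lambda|v|\big)^2\ge0 .\qquad∎$$

The third proposition is the obstruction. A smooth map that nearly vanishes on three lines cannot grow linearly along a fourth line that depends on them.

**Proposition A.3.** Let $a,\lambda,\tau,\Lambda>0$. Let $g$ map an open subset of $\mathbb R^3$ into a Euclidean space and be differentiable at $0$. Suppose that, for $|t|\le\tau$, each map $t\mapsto g(t\sigma^j)$ is defined and of class $C^3$, with third derivative of norm at most $\Lambda$. Suppose also that, for $|t|\le\tau$,$$|g(t\sigma^j)|\le a\lambda\quad(j=1,2,3),\qquad \sqrt\lambda\,|t|\le|g(t\sigma^0)|\le3\sqrt\lambda\,|t|+a\lambda. \tag{6}$$
Then
$$\sqrt\lambda\ge(60(a+1))^{-3}\min\{\tau,1/\Lambda\}.$$

*Proof.* Put $\kappa=10(a+1)$ and $t=\kappa\sqrt\lambda$. If the conclusion fails, then $6t\le\tau$ and $\Lambda(6t)^3\le\lambda$. For $|t'|\le6t$, Taylor's theorem gives
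$$\big|g(t'\sigma^j)-g(0)-t'\alpha_j-t'^2\beta_j\big|\le\lambda$$
for suitable vectors $\alpha_j,\beta_j$. Differentiability at $0$ gives $\alpha_0=\alpha_1+\alpha_2+\alpha_3$.

Taking odd parts at $\pm t$ gives $|t\alpha_j|\le(a+1)\lambda$ for $j=1,2,3$. Hence $|t\alpha_0|\le3(a+1)\lambda$. Taking the even part at $\pm6t$ for $j=0$, and using $|g(0)|\le a\lambda$, gives
$$36|t^2\beta_0|\le(18\kappa+2a+1)\lambda .$$
Therefore
$$\kappa\lambda\le|g(t\sigma^0)|\le\Big(a+3(a+1)+\frac\kappa2+\frac{2a+1}{36}+1\Big)\lambda<\kappa\lambda ,$$
a contradiction. ∎

### A. Proof of Lemma 1

(i) A vector $\xi$ lies in $\mathcal K$ exactly when $W_b\xi\xi^\top W_b^\top\preceq X_b$ for all $b$. If $P\in\mathcal P$, it follows that $P^{1/2}u\in\mathcal K$ whenever $|u|\le1$.

Conversely, fix $\mu>0$ with $\mu I\in\mathcal P$. For $\xi\in\mathcal K$ and $0<t<1$, we have $(1-t)\xi\xi^\top+t\mu I\in\mathcal P$. Hence
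$$\sup_{P\in\mathcal P}a^\top Pa=\sup_{\xi\in\mathcal K}(a^\top\xi)^2\quad\text{for every }a,$$
which proves (i).

(ii) Put $A=KC$ and $\tilde B=B-KRK^\top$. By a Schur complement, $\mathcal L(B,K,\omega)\succeq0$ is equivalent to
$$\begin{bmatrix}\tilde B&A\\A^\top&Y_\omega\end{bmatrix}\succeq0. \tag{7}$$
For $\xi\in\mathcal K$, this implies
$$(v^\top A\xi)^2\le(v^\top\tilde Bv)(\xi^\top Y_\omega\xi)\le v^\top\tilde Bv ,$$
which is (2).

(iii) Condition (2) says that $\tilde B\succeq A\xi\xi^\top A^\top$ for all $\xi\in\mathcal K$. Since $\mathcal K$ is a neighborhood of $0$, we have $\tilde B\succeq0$, and the range of $A$ lies in that of $\tilde B$. Moreover, $Y=A^\top\tilde B^+A$ satisfies $\xi^\top Y\xi\le1$ on $\mathcal K$. By homogeneity,
$$\xi^\top Y\xi\le\max_b\xi^\top Y_b\xi\qquad\forall\xi .$$
To obtain (7), it suffices to find $\omega\in\Delta^M$ with $Y\preceq Y_\omega$.

For $M\le2$, use Yuan's lemma [17]: if the maximum of two real quadratic forms is nonnegative everywhere, some convex combination of them is positive semidefinite. Apply it to the forms $Y_b-Y$.

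If $K$ has one row, then $Y=aa^\top$, and we may assume $a\ne0$. The function $\xi^\top Y_\omega\xi$ is convex in $\xi$ and linear in $\omega$, and $\Delta^M$ is compact. The minimax theorem gives
$$\max_{\omega\in\Delta^M}\ \inf_{a^\top\xi=1}\xi^\top Y_\omega\xi=\inf_{a^\top\xi=1}\ \max_b\xi^\top Y_b\xi\ge1 .$$
A maximizing $\omega$ satisfies $Y_\omega\succeq aa^\top$. ∎

### B. Proof of Theorem 1

By Lemma 1, a weight vector $\omega^v$ as in (3) exists exactly when $v^\top Zv\ge\phi(K^\top v)$. This proves (ii).

For (i), it suffices by homogeneity to verify (2) for vectors $v\in[-1,1]^n$ with an entry equal to $1$. Round the entries of $v$ independently to adjacent grid values, preserving their means. The resulting random vector $\hat v$ lies in $\mathcal G_k$, and each entry has variance at most $k^{-2}$. By convexity of $\phi$ and $|v|\ge1$,
$$\phi(K^\top v)\le\mathbb E\,\phi(K^\top\hat v)\le\mathbb E\,\hat v^\top Z\hat v\le v^\top Zv+k^{-2}\operatorname{tr}Z\le v^\top Bv .$$

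The size bound follows by counting the blocks in (3). Statement (ii) gives $J(Z)\le J^\star$, and statement (i) gives $J^\star\le J(B)$. The last inequality follows from (4) and $\operatorname{tr}Z\le n\lambda_{\max}(Z)$. ∎

### C. Proof of Theorem 2

Suppose that an exact formulation $\mathcal S$ exists. Replace it by $\mathcal S+S_+^n$, subtract $R$, and apply a block-diagonal congruence that makes $X_b=I$. We obtain a set $\mathcal S\subseteq\mathcal B$ with a semidefinite description that contains $B+\eta I$ for every $B\in\mathcal B$ and $\eta>0$. Let $U_B$ and $V$ be given by Proposition A.1.

Order the blocks so that the first three have dimension at least two. For $b\le3$, write $v_b=(r_b,s_b,v_b')$, where $r_b$ and $s_b$ are scalars. For $\theta\in\mathbb R^3$, let $v(\theta)$ have blocks $(\cos\theta_b,\sin\theta_b,0)$ for $b\le3$ and fixed unit vectors for $b>3$. These points form a torus, on which $V^{1/2}$ is semialgebraic. Hence
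$$\Psi(\theta)=V(v(\theta))^{1/2}$$
is analytic near some point. Rotating the three coordinate planes preserves $\mathcal B$, so we may assume that this point is $\theta=0$.

Take $s(v)=(s_1,s_2,s_3)$ and
$$q(v)=\sum_{i<j\le3}(r_i-r_j)^2+\sum_{i\le3}|v_i'|^2 .$$
From $s_i^2=|v_i|^2-r_i^2-|v_i'|^2$, we obtain
$$\Theta(s(v))\le|v|\big(2\sqrt\nu+3\sqrt q\big)\le4|v|\sqrt{\nu+q}.$$
Proposition A.2 applies with $\gamma=2$. Therefore $B_\lambda+\lambda^2I\in\mathcal S$ for $0<\lambda\le1$.

Let $U_\lambda$ be the factor of this matrix, and put $g_\lambda=U_\lambda^{1/2}\Psi$. Then
$$|g_\lambda(\theta)|^2=f_{v(\theta)}(B_\lambda+\lambda^2I).$$
On the four lines $\theta=t\sigma^j$, both $\nu$ and $q$ vanish, and $|v|^2=M$. Hence
$$|g_\lambda(t\sigma^j)|^2=\lambda T(\sigma^j)\sin^2t+5M\lambda^2 .$$
Thus (6) holds for $|t|\le1$ with $a=\sqrt{5M}$.

Fix a closed ball around $0$ on which $\Psi$ is analytic. On this ball, the entries of $g_\lambda$ are bounded uniformly in $\lambda\le1$. They lie in the finite-dimensional space spanned by the entries of $\Psi$, on which the supremum norm and the $C^3$ norm are equivalent. Proposition A.3 therefore applies with $\tau$ and $\Lambda$ independent of $\lambda$. Letting $\lambda\to0$ gives a contradiction. ∎

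### D. Proof of Theorem 3

The constants $\tau$ and $\Lambda$ above depend on the formulation in an uncontrolled way. We now bound them polynomially in its size by averaging the factorization along the fibers of a random projection.

Let $d=55$, so that $M=d(d+1)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $c$ denotes small positive absolute constants.

Let an $\varepsilon$-accurate formulation be given. After adding $S_+^n$ and subtracting $R=I$, we have a set $\mathcal S\subseteq\mathcal B$ such that
$$B+\eta I\in\mathcal S\qquad\text{whenever }B\in\mathcal B\text{ and }\eta\ge\varepsilon(n+\operatorname{tr}B). \tag{8}$$
Let $D$ denote the order of its factors in Proposition A.1. This exceeds the original size by the constant $n+1$, so it suffices to prove $D\gtrsim\varepsilon^{-1/112}$.

**Step 1: A family of achievable bounds.** Let $\zeta=(y_0,y,w,u)$, where $y_0\in\mathbb R$, $y\in\mathbb R^d$, and $w,u$ are indexed by the pairs $1\le i\le j\le d$. Define an injective linear map $E$ into $\mathbb R^{3M}$ by assigning to each pair the two blocks
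$$(y_i+y_j,\ y_0-w_{ij},\ u_{ij}),\qquad(y_i-y_j,\ y_0+w_{ij},\ u_{ij}).$$
Their squared norms differ by $4(y_iy_j-y_0w_{ij})$.

Write an arbitrary $v$ as $E\zeta+v^\perp$, with $v^\perp$ orthogonal to the range of $E$. Then $\zeta$ is linear in $v$ and $|\zeta|\lesssim|v|$. Each block of $E\zeta$ differs from the corresponding block of $v$ by at most $|v^\perp|$. Therefore
$$|y_iy_j-y_0w_{ij}|\lesssim|v|\sqrt{\nu(v)+|v^\perp|^2}. \tag{9}$$

Fix $\kappa_0$ such that a $3\times d$ standard Gaussian matrix has spectral norm at most $\kappa_0$ with probability at least $3/4$. Call $(\Xi,p)\in\mathbb R^{3\times d}\times\mathbb R^3$ *admissible* if $\|\Xi\|\le\kappa_0$ and $|p|\le\kappa_0\sqrt d+1$. For such a pair, let $s(v)=\Xi y-y_0p$. For $1\le k<l\le3$, expand
$$s_k^2-s_l^2=\sum_{i\le j}\mu_{ij}y_iy_j+y_0\,\ell(y_0,y)$$
with $\ell$ linear, and define the linear form $L_{kl}=\sum_{i\le j}\mu_{ij}w_{ij}+\ell(y_0,y)$. Then
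$$s_k^2-s_l^2=y_0L_{kl}+\sum_{i\le j}\mu_{ij}(y_iy_j-y_0w_{ij}).$$
By (9), condition (5) holds with $q=|v^\perp|^2+\sum_{k<l}L_{kl}^2$ and an absolute constant $\gamma$.

The resulting matrices $B_\lambda\in\mathcal B$ have uniformly bounded trace for $\lambda\le1$. Choose $\lambda$ to be a sufficiently large absolute multiple of $\sqrt\varepsilon$, and take $\varepsilon$ small enough that $\lambda\le1$. By (8), $B_\lambda+\lambda^2I\in\mathcal S$ for every admissible pair. Denote its factor by $U_{\Xi,p}$.

For $y\in[-1,1]^d$, let $v(y)=E\zeta$ with
$$y_0=1,\qquad w_{ij}=y_iy_j,\qquad u_{ij}=\sqrt{4-(1+y_i^2)(1+y_j^2)} .$$
Every block of $v(y)$ has norm $2$, so $\nu(v(y))=0$. Writing $V_y=V(v(y))$, we obtain
$$\operatorname{tr}(U_{\Xi,p}V_y)=F(\Xi y-p), \tag{10}$$
where
$$F(s)=\sum_{k<l}(s_k^2-s_l^2)^2+\lambda T(s)+4M(\gamma^2+1)\lambda^2 .$$

**Step 2: Normalization of the factors.** The map $y\mapsto V_y$ is measurable. Hence it is bounded on a set $\Omega_0$ with at least half the volume of the cube. Let $\bar V=\int_{\Omega_0}V_y\,dy$. For almost every $y\in\Omega_0$, the range of $V_y$ lies in that of $\bar V$.

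Restrict all factors to this range and make the replacements
$$V_y\to\bar V^{-1/2}V_y\bar V^{-1/2},\qquad U_{\Xi,p}\to\bar V^{1/2}U_{\Xi,p}\bar V^{1/2}.$$
Identity (10) still holds almost everywhere on $\Omega_0$, and now $\int_{\Omega_0}V_y\,dy=I$. Integrating (10) gives
$$\operatorname{tr}U_{\Xi,p}\lesssim1 .$$
By Markov's inequality, there is a set $\Omega\subseteq\Omega_0$, with at least a quarter of the volume of the cube, on which $|V_y|\le\operatorname{tr}V_y\lesssim D$.

**Step 3: Smoothing by a random projection.** Let $\chi$ be a square-integrable function on the cube with values in a Euclidean space, and let $\hat\chi$ be its Fourier transform. Let $\Xi$ be standard Gaussian. For $\eta\in\mathbb R^3\setminus\{0\}$, the vector $\Xi^\top\eta$ has density $\lesssim|\eta|^{-d}$. Plancherel's theorem, the Cauchy–Schwarz inequality and the bound $|\hat\chi|\le\|\chi\|_{L^1}$ give
$$\mathbb E\,|\hat\chi(\Xi^\top\eta)|\lesssim\min\{1,|\eta|^{-d/2}\}\,\|\chi\|_{L^2}.$$
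Since $d/2>24+3$,
$$\mathbb E\int_{\mathbb R^3}(1+|\eta|)^{24}\,|\hat\chi(\Xi^\top\eta)|\,d\eta\lesssim\|\chi\|_{L^2}.$$
The function $\eta\mapsto\hat\chi(\Xi^\top\eta)$ is the Fourier transform of the image of the measure $\chi\,dy$ under $\Xi$.

Apply this estimate to $\chi=1_\Omega$ and $\chi=1_\Omega V_y$. By Markov's inequality and Fourier inversion, there is one $\Xi$ with $\|\Xi\|\le\kappa_0$ for which the two image measures have densities $\rho\ge0$ and $\Gamma\succeq0$ satisfying
$$\|\rho\|_{C^{24}}\lesssim1,\qquad\|\Gamma\|_{C^{24}}\lesssim D .$$
Fix this $\Xi$, and write $U_p=U_{\Xi,p}$. By (10) and continuity,
$$\operatorname{tr}(U_p\Gamma(s))=\rho(s)F(s-p)\qquad\text{for all $s$ and all admissible }p. \tag{11}$$

The density $\rho$ has mass $\gtrsim1$ and is supported in $\{|s|\le\kappa_0\sqrt d\}$. Hence $\rho(s^*)\gtrsim1$ at some point $s^*$ of that ball. Divide $\rho$ and $\Gamma$ by $\rho(s^*)$. The derivative bounds and (11) remain valid, and $1/2\le\rho\le2$ on a ball of radius $c$ around $s^*$.

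**Step 4: A polynomial factor.** Put $\delta=c(\lambda^2/D)^{1/24}$. On the ball $|s-s^*|\le\delta$, the Taylor polynomial of $\Gamma$ of degree $23$ has error $\lesssim D\delta^{24}$. Add twice this error bound times $I$, and call the resulting matrix polynomial $Q$. On this ball,
$$Q\succ0,\qquad Q\succeq\Gamma,\qquad\|Q-\Gamma\|\lesssim D\delta^{24},\qquad\operatorname{tr}Q\lesssim D^2 .$$
Every $p$ in the ball is admissible. Since $\operatorname{tr}U_p\lesssim1$, a sufficiently small $c$ in the definition of $\delta$ gives
$$\tfrac12F(s-p)\le\operatorname{tr}(U_pQ(s))\le2F(s-p)+\lambda^2\qquad(|s-s^*|\le\delta). \tag{12}$$

**Step 5: A square root with controlled derivatives.** Let $Q=\Psi\Psi^\top$ be the Cholesky factorization, which is analytic on the ball. For $i\ge j$, let $m_{ij}$ be the minor of $Q$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. With $m_{00}=1$,
$$\Psi_{ij}=\frac{m_{ij}}{\sqrt{m_{jj}\,m_{j-1,j-1}}}. \tag{13}$$
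Each minor has degree at most $23D$. Let $\Pi$ be the product of those minors that are not identically zero. It has degree at most $23D^3$.

On almost every line parallel to $\sigma^l$, the polynomial $\Pi$ has at most $23D^3$ complex roots. Call a point $p$ *bad* if, for some $l\in\{0,1,2,3\}$, the polynomial $t\mapsto\Pi(p+t\sigma^l)$ has a complex root with $|t|\le\tau_0$. By Fubini's theorem, the bad points with $|p-s^*|\le\delta/2$ have volume $\lesssim\delta^2D^3\tau_0$. For $\tau_0=c\delta/D^3$, this is less than the volume of that ball. Fix a point $p$ in it that is not bad.

On each of the four lines through $p$, every nonzero minor $m$ factors as
$$m(p+t\sigma^l)=m(p)\prod_r(1-t/z_r),\qquad|z_r|>\tau_0,$$
with at most $23D$ factors. Put $\tau=\tau_0/(460D)$. For complex $|t|\le2\tau$,
$$\left|\frac{m(p+t\sigma^l)}{m(p)}-1\right|\le e^{1/10}-1<\frac12 .$$
By (13), $t\mapsto\Psi(p+t\sigma^l)$ extends holomorphically to this disc, with norm at most $3|\Psi(p)|\lesssim D$. By Cauchy's estimate, its third derivative for $|t|\le\tau$ has norm
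$$\lesssim D\tau^{-3}\lesssim D^{13}\delta^{-3}.$$

**Step 6: The obstruction.** Let $g(s)=U_p^{1/2}\Psi(p+s)$, so that $|g(s)|^2=\operatorname{tr}(U_pQ(p+s))$. The four segments $p+t\sigma^l$, $|t|\le\tau$, lie in the ball of Step 4, and
$$F(t\sigma^l)=\lambda T(\sigma^l)t^2+4M(\gamma^2+1)\lambda^2 .$$
Hence (12) gives (6) with an absolute constant $a$. Proposition A.3 applies with $\tau\gtrsim\delta D^{-4}$ and $\Lambda\lesssim D^{13}\delta^{-3}$. It yields
$$\sqrt\lambda\gtrsim\delta^3D^{-13}\gtrsim\lambda^{1/4}D^{-14}.$$
Therefore $D^{14}\gtrsim\lambda^{-1/4}\gtrsim\varepsilon^{-1/8}$, that is, $D\gtrsim\varepsilon^{-1/112}$. ∎
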